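# SHARP OVER-RELAXATION BOUNDS FOR PROJECTIONS AND VISCOSITY ITERATIONS ON HADAMARD MANIFOLDS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In this paper, we determine how far a projection step can be prolonged on a Hadamard manifold with sectional curvature in $[-b^2,-a^2]$, $0<a<b$. We first prove that the $\lambda$-relaxed projection onto any closed convex set is nonexpansive for $0<\lambda\le 1+a/b$ and quasi-nonexpansive for $0<\lambda\le1+\sqrt{a/b}$. Neither bound can be improved in this class of manifolds. Then we show that, among all Hadamard manifolds, the Euclidean bound $2$ holds for the first property exactly in constant curvature, and for the second exactly in Euclidean and rank-one symmetric spaces. The largest parameter with the second property is also the convergence threshold of a viscosity iteration for consistent families of firmly nonexpansive mappings. As applications, we find the exact parameter range of the cyclic relaxation method under the above curvature bounds, and we prove that the Douglas–Rachford shadow sequence for two intersecting convex sets converges on every rank-one symmetric Hadamard manifold.

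Keywords. Over-relaxation; Metric projection; Viscosity iteration method; Quasi-nonexpansive mapping; Jacobi field; Hadamard manifold.

## 1. Introduction

The relaxation method goes back to Agmon [1] and Motzkin and Schoenberg [14] in 1954. It moves a point towards a convex set by $\lambda$ times its distance from the set. In Euclidean space this step is nonexpansive for $0<\lambda\le2$, and the range $(0,2)$ is standard in the convergence theory of projection algorithms; see [4].

Let $\mathcal M$ be a Hadamard manifold. Recently, continuing the work of Chang et al. [7], Ceng, Zeng and Zhao [6] studied the viscosity iteration

$$u_n=J^B_{\lambda_n}\exp_{x_n}(-\lambda_nA_nx_n),\qquad x_{n+1}=\exp_{f(x_n)}(1-\alpha_n)\exp^{-1}_{f(x_n)}(T_r^\Phi Su_n).\tag{1.1}$$

Here the $A_n$ are monotone vector fields, $J^B_\lambda$ and $T^\Phi_r$ are resolvents, $S$ is nonexpansive and $f$ is a contraction. Their analysis assumes that

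$$d(\exp_x(-\lambda Ux),\exp_y(-\mu Vy))\le(1-\rho)d(x,y)+\kappa|\lambda-\mu|+\xi\,d(Uy,Vy)\tag{1.2}$$

for $U,V\in\{A_n\}$ and $\lambda,\mu\in[\underline\lambda,\overline\lambda]$, where $\rho\in[0,1)$. In particular, the forward steps must be nonexpansive. It is not determined in [6] how large $\overline\lambda$ can be.

This is already a question for the most basic fields, $Ax=-\exp_x^{-1}Gx$, where $G$ is the projection $P_K$ onto a closed convex set or, more generally, a resolvent. The forward step is then the relaxed mapping

$$G_\lambda x:=\exp_x(\lambda\exp_x^{-1}Gx),$$

which we write as $P_{K,\lambda}$ when $G=P_K$. We ask for which $\lambda$ these steps are nonexpansive, and whether the iteration fails as soon as they cease to be. Accordingly, we define

$$\begin{aligned}\lambda_{\rm ne}(\mathcal M)&=\sup\{\lambda>0:\ P_{K,\lambda}\text{ is nonexpansive for every }K\},\\ \lambda_{\rm qne}(\mathcal M)&=\sup\{\lambda>0:\ P_{K,\lambda}\text{ is quasi-nonexpansive for every }K\}.\end{aligned}$$

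The closest earlier results concern $\lambda=1$ and $\lambda=2$. Projections are always nonexpansive, and Bačák, Searston and Sims [3] analysed alternating projections in CAT(0) spaces. Fernández-León and Nicolae [11] proved that the reflections $P_{K,2}$ are nonexpansive in constant curvature, and obtained the convergence of averaged alternating reflections there. Bergmann, Persch and Steidl [5] studied the Douglas–Rachford method on symmetric Hadamard manifolds. Without constant curvature, reflections are known not to be nonexpansive in general; see [5, 11]. More recently, Murari et al. [16] used Jacobi fields to study nonexpansive gradient steps, and Després and Pischke [10] studied a relaxed-inertial proximal method for strongly quasiconvex equilibrium problems. To our knowledge, the two constants above have not been considered.

Our main result is that, if the sectional curvature lies in $[-b^2,-a^2]$ with $0<a\le b$, then

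$$\lambda_{\rm ne}(\mathcal M)\ge1+\frac ab,\qquad\lambda_{\rm qne}(\mathcal M)\ge1+\sqrt{\frac ab},$$

and both bounds are optimal in this class. We also compute both constants for all symmetric Hadamard manifolds, and characterize the Hadamard manifolds on which either equals $2$. Finally, we show that the convergence of the viscosity iteration for such steps is governed by $\lambda_{\rm qne}$, which can be strictly larger than $\lambda_{\rm ne}$. Section 4 applies these results to the relaxation method and the Douglas–Rachford method.

## 2. Preliminaries

Throughout, $\mathcal M$ is a smooth Hadamard manifold of finite dimension at least $2$. A convex set means a nonempty, closed, geodesically convex set, and $d_K$ is the distance to $K$. We write $(1-t)x\oplus ty=\exp_x(t\exp_x^{-1}y)$.

The following facts can be found in [2]. The distance is jointly convex along geodesics, and

$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y)\quad(0\le t\le1),\tag{2.1}$$

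$$d^2(x,u)+d^2(y,v)\le d^2(x,v)+d^2(y,u)+2d(x,y)d(u,v).\tag{2.2}$$

A point $p\in K$ equals $P_Kx$ if and only if

$$\langle\exp_p^{-1}x,\exp_p^{-1}k\rangle\le0\quad\forall k\in K,\tag{2.3}$$

and in that case

$$d^2(x,p)+d^2(p,k)\le d^2(x,k)\quad\forall k\in K.\tag{2.4}$$

A mapping $G:\mathcal M\to\mathcal M$ is *quasi-nonexpansive* if $\mathrm{Fix}(G)\ne\emptyset$ and $d(Gx,k)\le d(x,k)$ for all $x$ and all $k\in\mathrm{Fix}(G)$. It is *firmly nonexpansive* if $t\mapsto d(G_tx,G_ty)$ is nonincreasing on $[0,1]$ for all $x,y$. A firmly nonexpansive mapping is nonexpansive, its fixed-point set is closed and geodesically convex, and

$$\langle\exp_{Gx}^{-1}x,\exp_{Gx}^{-1}k\rangle\le0\quad\forall k\in\mathrm{Fix}(G).\tag{2.5}$$

Projections are firmly nonexpansive. So are resolvents of monotone vector fields and of monotone bifunctions, when they are everywhere defined; see [9, 13].

For $0<\lambda\le\mu$ we have $G_\lambda x=(1-\frac\lambda\mu)x\oplus\frac\lambda\mu G_\mu x$. By convexity and continuity, the sets of parameters defining our constants are therefore $(0,\lambda_{\rm ne}]$ and $(0,\lambda_{\rm qne}]$. Taking $K$ to be a point gives the last inequality in

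$$1\le\lambda_{\rm ne}\le\lambda_{\rm qne}\le2.$$

Both constants are unchanged when the metric is rescaled.

**Lemma 2.1.** *For $\theta\ge0$, the following are equivalent:*

(a) *$1+\theta\le\lambda_{\rm qne}(\mathcal M)$;*

(b) *for every geodesic $\gamma:\mathbf R\to\mathcal M$ and point $k$ such that $g=d^2(\gamma(\cdot),k)$ has $g'(0)\ge0$, one has $g(-\theta r)\le g(r)$ for all $r>0$;*

(c) *$G_{1+\theta}$ is quasi-nonexpansive for every firmly nonexpansive $G$ with a fixed point.*

*Proof.* We have $g'(0)=-2\langle\gamma'(0),\exp^{-1}_{\gamma(0)}k\rangle$. If $g'(0)\ge0$ and $K$ is the segment $[\gamma(0),k]$, then $P_K\gamma(r)=\gamma(0)$ by (2.3). Hence $P_{K,1+\theta}\gamma(r)=\gamma(-\theta r)$, and (a) implies (b). To derive (c) from (b), take $\gamma(0)=Gx$ and $\gamma(1)=x$, and use (2.5). Finally, (a) is a special case of (c). □

By (c) and (2.1), every firmly nonexpansive $G$ satisfies

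$$d^2(G_\lambda x,k)\le d^2(x,k)-\lambda(\lambda_{\rm qne}-\lambda)\,d^2(x,Gx)\tag{2.6}$$

for $0<\lambda\le\lambda_{\rm qne}$ and $k\in\mathrm{Fix}(G)$.

Along a unit-speed geodesic $\gamma$, we identify the normal spaces by parallel transport. Normal Jacobi fields are then the solutions of $J''=R(t)J$. Here $R(t)$ is symmetric, and $\langle R(t)v,v\rangle=-\sec(v,\gamma'(t))$ for unit normal vectors $v$. Since $R\ge0$, the function $\|J\|^2$ is convex.

Let $\phi:[0,\infty)\to\mathbf R$ be $1$-Lipschitz with $\phi(0)=0$. Define $T_{K,\phi}x=x$ for $x\in K$, and

$$T_{K,\phi}x=\exp_{P_Kx}\Big(\frac{\phi(d_K(x))}{d_K(x)}\exp^{-1}_{P_Kx}x\Big)\quad\text{for }x\notin K.$$

This mapping is continuous. For $0<\lambda\le2$, the choice $\phi(r)=(1-\lambda)r$ gives $P_{K,\lambda}$.

**Lemma 2.2.** (i) *Suppose that $\|J(\phi(r))\|\le\|J(r)\|$ for all $r>0$ and all normal Jacobi fields with $\langle J(0),J'(0)\rangle\ge0$. Then $T_{K,\phi}$ is nonexpansive for every convex set $K$.*

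(ii) *If $0\le\theta\le\lambda_{\rm ne}-1$, then $\|J(-\theta r)\|\le\|J(r)\|$ for all $r>0$ and all normal Jacobi fields with $\langle J(0),J'(0)\rangle=0$.*

*Proof.* (i) Let $c$ be a geodesic segment and put $T=T_{K,\phi}$. On the interval $c^{-1}(K)$ we have $T\circ c=c$. Off this interval, the quantities

$$p(u)=P_Kc(u),\qquad r(u)=d_K(c(u)),\qquad\nu(u)=r(u)^{-1}\exp^{-1}_{p(u)}c(u)$$

are locally Lipschitz. Put $\Gamma(u,t)=\exp_{p(u)}t\nu(u)$, and fix $u$ at which $p$ and $\phi\circ r$ are differentiable.

The field $J=\partial_u\Gamma$ is the Jacobi field along $\gamma=\Gamma(u,\cdot)$ with $J(0)=p'$ and $J'(0)=D_u\nu$. By (2.3), the function $v\mapsto\langle\nu(u),\exp^{-1}_{p(u)}p(v)\rangle$ has a maximum at $v=u$, so $p'\perp\nu$. Also $D_u\nu\perp\nu$, since $\|\nu\|=1$. Thus $J$ is normal.

For $t\ge0$ we have $P_K\Gamma(\cdot,t)=p$. As $P_K$ is nonexpansive, $\|J(0)\|\le\|J(t)\|$, whence $\langle J(0),J'(0)\rangle\ge0$. Therefore

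$$\|(T\circ c)'\|^2=\|J(\phi(r))\|^2+|(\phi\circ r)'|^2\le\|J(r)\|^2+|r'|^2=\|c'\|^2.$$

This holds almost everywhere off $c^{-1}(K)$, so $T\circ c$ is no longer than $c$.

(ii) Let $J$ be such a field along $\gamma$. Put $\sigma(u)=\exp_{\gamma(0)}uJ(0)$ and $K=\sigma(\mathbf R)$. Let $V,W$ be the parallel fields along $\sigma$ with initial values $\gamma'(0),J'(0)$, and set $\Gamma(u,t)=\exp_{\sigma(u)}t(V+uW)$. Since $V+uW\perp\sigma'$, we have $P_{K,1+\theta}\Gamma(u,r)=\Gamma(u,-\theta r)$. Differentiating at $u=0$ proves the claim. □

## 3. Step-Size Bounds and Convergence Criteria

We say that $\mathcal M$ is *$(a,b)$-pinched* if $-b^2\le\sec\le-a^2$, where $0\le a\le b$. The first lemma is a comparison estimate of Rauch type for arbitrary initial data. Its proof uses the classical index form [8].

**Lemma 3.1.** *Let $\mathcal M$ be $(a,b)$-pinched with $a>0$, and let $J$ be a normal Jacobi field. Put*

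$$p_0=\langle J(0),J'(0)\rangle,\qquad m(t)=\cosh^2t\,\|J(0)\|^2+\frac{\sinh^2t}{ab}\|J'(0)\|^2.$$

*Then, for $t\ge0$,*

$$\|J(t/a)\|^2\ge m(t)+\frac{\sinh2t}{a}p_0,\qquad\|J(t/b)\|^2\le m(t)+\frac{\sinh2t}{b}p_0.\tag{3.1}$$

*Proof.* Fix $s>0$ and consider the positive definite form

$$I(X,Y)=\int_0^s\big(\langle X',Y'\rangle+\langle RX,Y\rangle\big)\,d\tau.$$

If $X$ is a Jacobi field, then $I(X,Y)=\langle X',Y\rangle|_0^s$. Hence a Jacobi field with $X'(0)=X(s)=0$ vanishes, and the linear map $X\mapsto(X'(0),X(s))$ on normal Jacobi fields is an isomorphism. We may thus write $J=J_1+J_2$, where $J_1,J_2$ are Jacobi fields with

$$J_1'(0)=0,\quad J_1(s)=J(s),\qquad J_2'(0)=J'(0),\quad J_2(s)=0.$$

Whenever $Y(s)=0$, we have $I(J_1,Y)=0$ and $I(J_2,Y)=-\langle J'(0),Y(0)\rangle$. It follows that

$$\langle J(s),J'(s)\rangle-p_0=I(J,J)=I(J_1,J_1)+I(J_2,J_2),$$

and that

$$\begin{aligned}I(J_1,J_1)&=\min\{I(X,X):X(s)=J(s)\},\\ I(J_2,J_2)&=\max\{-2\langle J'(0),Y(0)\rangle-I(Y,Y):Y(s)=0\}.\end{aligned}$$

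For fixed $J(s)$ and $J'(0)$, the minimum increases with $R$ and the maximum decreases with $R$. When $R=c^2\mathrm{Id}$, they are attained at

$$X(\tau)=\frac{\cosh c\tau}{\cosh cs}J(s),\qquad Y(\tau)=\frac{\sinh c(\tau-s)}{c\cosh cs}J'(0),$$

with values $c\tanh(cs)\|J(s)\|^2$ and $c^{-1}\tanh(cs)\|J'(0)\|^2$. Consequently,

$$\begin{aligned}\langle J(s),J'(s)\rangle-p_0&\ge a\tanh(as)\|J(s)\|^2+b^{-1}\tanh(bs)\|J'(0)\|^2,\\ \langle J(s),J'(s)\rangle-p_0&\le b\tanh(bs)\|J(s)\|^2+a^{-1}\tanh(as)\|J'(0)\|^2.\end{aligned}$$

Since $\tanh as\le\tanh bs$, these inequalities give

$$\begin{aligned}\frac d{ds}\frac{\|J(s)\|^2}{\cosh^2as}&\ge\frac2{\cosh^2as}\Big(p_0+\frac{\tanh as}b\|J'(0)\|^2\Big),\\ \frac d{ds}\frac{\|J(s)\|^2}{\cosh^2bs}&\le\frac2{\cosh^2bs}\Big(p_0+\frac{\tanh bs}a\|J'(0)\|^2\Big).\end{aligned}$$

Integrating over $[0,t/a]$ and $[0,t/b]$, respectively, yields (3.1). □

**Theorem 3.2.** *Let $\mathcal M$ be $(a,b)$-pinched with $a>0$. If $\phi$ is $1$-Lipschitz and $-\frac abr\le\phi(r)\le r$ for all $r\ge0$, then $T_{K,\phi}$ is nonexpansive for every convex set $K$. In particular, $\lambda_{\rm ne}(\mathcal M)\ge1+a/b$.*

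*Proof.* Let $J$ be a normal Jacobi field with $p_0\ge0$. Apply the first inequality of (3.1) to $J$, and the second to $J(-\,\cdot)$ along the reversed geodesic. This gives

$$\|J(-ar/b)\|^2\le m(ar)\le\|J(r)\|^2.$$

By convexity, $\|J\|\le\|J(r)\|$ on $[-ar/b,r]$. Now Lemma 2.2(i) applies. □

The theorem supplies fields satisfying (1.2) on the whole manifold. We read $d(Uy,Vy)$ as $\|Uy-Vy\|$.

**Corollary 3.3.** *Let $\mathcal M$ be as in Theorem 3.2, let $K_i$ be convex sets, and let $\kappa>0$. Put $A_i=\min\{d_{K_i},\kappa\}\operatorname{grad}d_{K_i}$ off $K_i$ and $A_i=0$ on $K_i$. These fields are continuous and monotone. If $\overline\lambda\le1+a/b$, they satisfy (1.2) with $\rho=0$ and $\xi=\sinh(b\kappa\overline\lambda)/(b\kappa)$.*

*Proof.* Each $A_i$ is the gradient of a convex $C^1$ function. Its forward step is $T_{K_i,\phi}$ with $\phi(r)=r-\lambda\min\{r,\kappa\}$, and so is nonexpansive. Pass from $\exp_x(-\lambda Ux)$ to $\exp_y(-\mu Vy)$ through $\exp_y(-\lambda Uy)$ and $\exp_y(-\mu Uy)$. The three distances are at most $d(x,y)$, $\kappa|\lambda-\mu|$ and, by Rauch's theorem, $\xi\|Uy-Vy\|$. □

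*Remark 3.4.* The conclusion about projections does not extend to all resolvents, even on the hyperbolic plane. Let $\beta$ be a Busemann function, let $e=\operatorname{grad}\beta(p)$, and let $\nu\perp e$ be a unit vector. Let $K$ be the geodesic through $p$ orthogonal to $e+\nu$, and let $G$ be the proximal mapping of $h=r\beta+2rd_K^2$. Then

$$G_{1+\theta}(\exp_z\operatorname{grad}h(z))=\exp_z(-\theta\operatorname{grad}h(z)).$$

The Hessian of $h$ at $p$ sends $-2e+\nu$ to $-2re-r\nu$. The corresponding Jacobi field along $t\mapsto\exp_p(tre)$ is $-2(1+rt)e+\exp(-rt)\nu$. Its norm is $O(r)$ at $t=1$ and at least $\exp(\theta r)$ at $t=-\theta$. For any $\theta>0$, nonexpansivity therefore fails when $r$ is large.

Quasi-nonexpansivity does extend to resolvents. For $c,D>0$, put $\tau_c(D)=\tanh(cD)/c$ and $\tau_0(D)=D$. For $0\le a<b$, define

$$\Theta(D)=\sqrt{\tau_b(D)/\tau_a(D)}\in(0,1).$$

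Since $\partial_D\log\tau_c(D)=2c/\sinh(2cD)$ decreases with $c$, the function $\Theta$ is decreasing. Its limit is $\Theta(\infty):=\sqrt{a/b}$.

**Theorem 3.5.** *Let $\mathcal M$ be $(a,b)$-pinched with $0\le a<b$. Let $G$ be firmly nonexpansive, $k\in\mathrm{Fix}(G)$, $Gx\ne x$ and $d(x,k)\le D$. Then*

$$d(G_\lambda x,k)<d(x,k)\quad\text{for }0<\lambda\le1+\Theta(D).$$

*In particular, $\lambda_{\rm qne}(\mathcal M)\ge1+\sqrt{a/b}$.*

*Proof.* **Step 1.** Fix $0\le\ell<h$. In the plane of curvature $-c^2$, let $L(c)$ be the second leg of a right triangle with first leg $\ell$ and hypotenuse $h$. We claim that

$$L(b)>\Theta(h)L(a).\tag{3.2}$$

For $c>0$, the function $u(c)=cL(c)$ satisfies

$$\log\cosh u=\log\cosh ch-\log\cosh c\ell.\tag{3.3}$$

Put $F(t)=t\tanh t$. Then $F'(t)=\omega(t)\tanh t$, where $\omega(t)=1+2t/\sinh2t$ decreases strictly from $2$ to $1$. Hence

$$F(ch)-F(c\ell)\ge\omega(ch)\log\cosh u,\qquad F(u)<2\log\cosh u.$$

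Differentiating (3.3), we obtain

$$\frac{2cu'}u=\frac{2(F(ch)-F(c\ell))}{F(u)}>\omega(ch)=c\,\frac d{dc}\log(c\tanh ch).$$

Thus $L(c)^2/\tau_c(h)=u^2/(c\tanh ch)$ is strictly increasing in $c$. It is continuous at $c=0$, so (3.2) follows.

**Step 2.** Let $\gamma$ be the unit-speed geodesic with $\gamma(0)=Gx$ and $\gamma(r)=x$, $r>0$. By (2.5), the strictly convex function $g=d^2(\gamma(\cdot),k)$ has its minimum at some $t_0\le0$. Put $\ell=d(\gamma(t_0),k)$ and $h=d(x,k)>\ell$, and write

$$\{g\le h^2\}=[t_0-L_-,\,t_0+L_+],\qquad L_+=r-t_0\ge r.$$

If $\ell>0$, the segment $[\gamma(t_0),k]$ is orthogonal to $\gamma$. By the Rauch–Toponogov hinge comparison [8], the distance between the ends of a hinge lies between the corresponding distances in curvature $-a^2$ and $-b^2$. Hence $L(b)\le L_\pm\le L(a)$, which is also true when $\ell=0$. By (3.2),

$$L_->\Theta(h)L_+\ge\Theta(D)r.$$

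So $(1-\lambda)r$ is an interior point of $\{g\le h^2\}$. Since $G_\lambda x=\gamma((1-\lambda)r)$, the theorem follows. □

Both estimates are optimal, already in dimension two.

**Proposition 3.6.** *Let $0\le a<b$, $0<D<\infty$ and $\theta>\Theta(D)$. There is an $(a,b)$-pinched surface with $\lambda_{\rm ne}=1+a/b$ which contains a geodesic line $K$ and points $k\in K$ and $x$ such that*

$$d(P_{K,1+\theta}x,k)>d(x,k)=D.$$

*Proof.* For $\varepsilon>0$, choose a smooth function $\chi:\mathbf R\to[a^2,b^2]$ equal to $a^2$ on $[0,\infty)$ and to $b^2$ on $(-\infty,-\varepsilon]$. Let $w''=\chi w$, $w(0)=1$, $w'(0)=0$. The metric $ds^2+w(s)^2dy^2$ on $\mathbf R^2$ is complete and has curvature $-\chi$. Moreover,

$$w(s)=\cosh as\quad(s\ge0),\qquad e^{-b\varepsilon}\cosh bs\le w(s)\le\cosh bs\quad(s\le0).\tag{3.4}$$

The line $K=\{s=0\}$ is a geodesic, both half-planes bounded by it are convex, and $P_{K,1+\eta}(s,y)=(-\eta s,y)$. If this mapping is nonexpansive, then $w(-\eta r)\le w(r)$ for all $r>0$, and (3.4) forces $\eta\le a/b$. Thus $\lambda_{\rm ne}=1+a/b$, by Theorem 3.2 if $a>0$ and trivially if $a=0$.

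Now take $h=D$ in the definition of $L(c)$. As $\ell\uparrow D$, we have $L(c)^2\sim2(D-\ell)\tau_c(D)$. We may therefore fix $\ell$ with $\theta L(a)>L(b)$. Put $k=(0,\ell)$ and $x=(L(a),0)$, so that $d(x,k)=D$.

In curvature $-b^2$, the right triangle with legs $\ell$ and $\theta L(a)$ has hypotenuse $D'>D$. By (3.4), $d(P_{K,1+\theta}x,k)\ge e^{-b\varepsilon}D'$, which exceeds $D$ for small $\varepsilon$. □

Next we identify the manifolds on which the Euclidean range survives. We use the standard structure theory of symmetric spaces [12].

**Theorem 3.7.** *For symmetric Hadamard manifolds, the two constants are as follows.*

| $\mathcal M$ | $\lambda_{\rm ne}$ | $\lambda_{\rm qne}$ |
|---|---|---|
| constant curvature | $2$ | $2$ |
| rank one, nonconstant curvature | $3/2$ | $2$ |
| rank at least two, not flat | $1$ | $1$ |

*Among all Hadamard manifolds, $\lambda_{\rm ne}=2$ holds exactly in constant curvature, and $\lambda_{\rm qne}=2$ holds exactly for Euclidean spaces and rank-one symmetric spaces.*

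*Proof.* The first row is known [11]. In negative curvature it is also the case $a=b$ of Theorem 3.2.

**Step 1.** We prove the second row. After rescaling, $\mathcal M$ is $(1,2)$-pinched, and $R$ is constant along each geodesic, with eigenvalues $1$ and $4$. Theorem 3.2 gives $\lambda_{\rm ne}\ge3/2$. For corresponding unit eigenvectors $E_1,E_2$, the Jacobi field

$$J(t)=\sqrt2\,e^tE_1+e^{-2t}E_2$$

has $\langle J(0),J'(0)\rangle=0$. Letting $r\to\infty$ in Lemma 2.2(ii) gives $\lambda_{\rm ne}\le3/2$.

Let $g$ be as in Lemma 2.1(b), with $\gamma$ nonconstant, and let $t_0\le0$ be its minimum point. We claim that $g$ is symmetric about $t_0$. This is clear if $k$ lies on $\gamma$.

Otherwise, let $v$ be the unit vector at $\gamma(t_0)$ pointing to $k$, and let $u=\gamma'(t_0)\perp v$. By the $SU(2,1)$-reduction [12, Chapter IX, §3], any two tangent vectors at a point are tangent to a totally geodesic complex hyperbolic plane. In its ball model, we may assume that $\gamma(t_0)=0$, that $v$ is a positive multiple of $(1,0)$, and that $u=(i\alpha,\beta)$ with $\alpha,\beta$ real. The isometry $(z_1,z_2)\mapsto(\bar z_1,-\bar z_2)$ fixes $v$ and reverses $u$, which proves the claim.

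Since $|-r-t_0|\le|r-t_0|$, condition (b) holds with $\theta=1$. Thus $\lambda_{\rm qne}=2$.

**Step 2.** We prove the third row. Up to scale, $\mathcal M$ contains a totally geodesic $\mathbf H^2\times\mathbf R$, obtained from the $\mathfrak{sl}_2$-subalgebra of a restricted root and a nonzero vector in the kernel of that root. It suffices to violate Lemma 2.1(b) there for each $\theta>0$.

Choose $c\in(0,1)$ with $\theta(1+c)>1-c$. Let $\eta$ be a unit-speed geodesic of $\mathbf H^2$, and let $z_\ell$ be at distance $\ell$ from it, with foot point $\eta(0)$. For $\gamma(t)=(\eta(t),t)$ and $k=(z_\ell,c\ell)$, the squared distance is

$$g_\ell(t)=\operatorname{arcosh}^2(\cosh\ell\cosh t)+(t-c\ell)^2.$$

As $\ell\to\infty$,

$$\frac{g_\ell(t)-g_\ell(0)}{2\ell}\to\beta(t):=\log\cosh t-ct.$$

The slopes of $\beta$ at $+\infty$ and $-\infty$ are $1-c$ and $-(1+c)$. We can therefore choose $t_1$, and then $r>0$, so that

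$$\beta(t_1)>\beta(t_1-1),\qquad\beta(t_1-\theta r)>\beta(t_1+r).$$

For large $\ell$, both inequalities hold for $g_\ell$. The first gives $g_\ell'(t_1)>0$ by convexity, and the second then violates (b).

**Step 3.** We claim that $\lambda_{\rm qne}=2$ forces $\mathcal M$ to be symmetric. The argument is akin to the characterizations of symmetric spaces by geodesic spheres in [17].

Let $\gamma$ have unit speed and let $v\perp\gamma'(0)$. Applying Lemma 2.1(b) to $\gamma$ and to its reverse gives

$$d(\gamma(t),\exp_{\gamma(0)}uv)=d(\gamma(-t),\exp_{\gamma(0)}uv).\tag{3.5}$$

For $t>0$, the second $u$-derivative of the left side at $u=0$ is $I(Y,Y)$. Here $I$ is the index form on $[0,t]$, and $Y$ is the Jacobi field with $Y(0)=v$ and $Y(t)=0$. Put $X(s)=(1-s/t)v$. Then $Y=X+O(t^2)$ uniformly on $[0,t]$, and

$$I(Y,Y)=I(Y,X)=\frac{\|v\|^2}t+\frac t3\langle R(0)v,v\rangle+\frac{t^2}{12}\langle R'(0)v,v\rangle+O(t^3).$$

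Reversing $\gamma$ preserves $R(0)$ and changes the sign of $R'(0)$. So (3.5) gives $R'(0)=0$.

Thus $R$ is constant along every geodesic. Jacobi fields vanishing at $0$ consequently satisfy $\|J(-t)\|=\|J(t)\|$, which means that every geodesic symmetry is an isometry. This proves the claim. The two characterizations now follow from the table and $\lambda_{\rm ne}\le\lambda_{\rm qne}$. □

The third row includes the positive definite matrices of order at least $2$ with the affine-invariant metric.

We turn to the iteration. The next lemma shows that a single violation of quasi-nonexpansivity produces an attracting cycle.

**Lemma 3.8.** *Let $1<\lambda<2$, and suppose that $d(P_{K,\lambda}x,k)>d(x,k)$ for some convex set $K$ and some $k\in K$. Then there are segments $K_0,\dots,K_m$ with common endpoint $k$ such that $x\notin K_0$ and*

$$W=P_{K_m,\lambda}\circ\cdots\circ P_{K_0,\lambda}$$

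*fixes $x$ and is smooth near $x$, with $\|DW(x)\|<1/2$.*

*Proof.* For a pair of points $(z,z')$, put $p=\exp_z(\lambda^{-1}\exp_z^{-1}z')$. Call the pair *admissible* if $\langle\exp_p^{-1}z,\exp_p^{-1}k\rangle<0$. In this case, by (2.3), the projection onto $[p,k]$ equals $p$ near $z$. The relaxed projection then agrees near $z$ with the smooth mapping

$$H_p=\exp_p\circ\,(1-\lambda)\exp_p^{-1},$$

which sends $z$ to $z'$.

Take $p$ on $[P_Kx,x]$, close to $P_Kx$ but different from it, and put $y=H_px$. By continuity, $d(y,k)>d(x,k)>0$. By (2.3) and the strict convexity of $d^2(\cdot,k)$, the pair $(x,y)$ is admissible. Let $K_0=[p,k]$. Then $x\notin K_0$, since $P_{K_0}x=p\ne x$.

The unit sphere in $T_k\mathcal M$ is connected. Using polar coordinates at $k$, we can thus find a smooth curve $c:[0,1]\to\mathcal M\setminus\{k\}$ from $y$ to $x$ along which $d(\cdot,k)$ has constant negative derivative. For large $m$, the derivative is also negative along each chord from $c(\frac{j-1}m)$ to $c(\frac jm)$. These $m$ pairs are therefore admissible. Let $K_1,\dots,K_m$ be the associated segments. Then $Wx=x$, and $W$ is smooth near $x$.

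Finally, $DH_p(p)=(1-\lambda)\mathrm{Id}$ and $\lambda-1<\lambda/2<1$. By compactness, for large $m$ each of the last $m$ factors has differential of norm at most $\lambda/2$ along the orbit. The first factor does not depend on $m$, so $\|DW(x)\|\to0$ as $m\to\infty$. □

Let $\{G_i\}$ be a finite or countable family of firmly nonexpansive self-mappings of $\mathcal M$ with $\Omega=\bigcap_i\mathrm{Fix}(G_i)\ne\emptyset$. Let $f:\mathcal M\to\mathcal M$ be a contraction with coefficient $\delta\in(0,1)$. Choose indices $i(n)$ so that each index recurs with bounded gaps, where the bound may depend on the index. Consider

$$\begin{cases}u_n=\exp_{x_n}(\lambda_n\exp_{x_n}^{-1}G_{i(n)}x_n),\\ x_{n+1}=\exp_{f(x_n)}(1-\alpha_n)\exp^{-1}_{f(x_n)}u_n\quad\forall n\ge0.\end{cases}\tag{3.6}$$

This is (1.1) with $A_nx=-\exp_x^{-1}G_{i(n)}x$, $B=0$, $\Phi=0$ and $S$ the identity. The viscosity step itself is due to Moudafi [15].

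**Theorem 3.9.** *Let $\mathcal M$ be any Hadamard manifold.*

(i) *Suppose that $\{\lambda_n\}\subset[\underline\lambda,\overline\lambda]\subset(0,\lambda_{\rm qne})$, $\{\alpha_n\}\subset(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then, for every $x_0$, the sequence (3.6) converges to the point $x^*=P_\Omega f(x^*)$.*

(ii) *Suppose that $\lambda_{\rm qne}<\lambda<2$. There are finitely many segments with a common endpoint and a closed ball $Q$ of positive radius with the following property. Let the $G_i$ be the projections onto these segments, used cyclically, and let $\lambda_n=\lambda$. For every contraction $f$ there is $\bar\alpha>0$ such that, if $x_0\in Q$ and $0\le\alpha_n\le\bar\alpha$ for all $n$, then (3.6) does not converge to a point of $\Omega$.*

*Proof.* (i) The point $x^*$ exists and is unique because $P_\Omega f$ is a contraction.

**Step 1.** We derive a one-step estimate. By (2.6),

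$$d(x_{n+1},x^*)\le[1-\alpha_n(1-\delta)]d(x_n,x^*)+\alpha_nd(f(x^*),x^*).$$

Hence all $x_n$ and $u_n$ lie in a compact ball $E$ about $x^*$. Put

$$s_n=d^2(x_n,x^*),\qquad e_n=d(x_n,G_{i(n)}x_n),\qquad c=\underline\lambda(\lambda_{\rm qne}-\overline\lambda).$$

By (2.1) and (2.6),

$$s_{n+1}\le s_n-c(1-\alpha_n)e_n^2+\alpha_n\beta_n,\tag{3.7}$$

where $\beta_n=d^2(f(x_n),x^*)-s_n-(1-\alpha_n)d^2(f(x_n),u_n)$. Define

$$\psi(x)=d^2(f(x),x^*)-d^2(x,x^*)-d^2(f(x),x).$$

Since $d(x_n,u_n)=\lambda_ne_n$, there is a constant $C$ such that

$$|\beta_n|\le C,\qquad|\beta_n-\psi(x_n)|+d(x_{n+1},x_n)\le C(e_n+\alpha_n).\tag{3.8}$$

For $w\in\Omega$, inequalities (2.2) and (2.4) give

$$\begin{aligned}d^2(f(w),x^*)-d^2(f(w),w)&\le d^2(f(x^*),x^*)-d^2(f(x^*),w)+2\delta d^2(w,x^*)\\&\le(2\delta-1)d^2(w,x^*).\end{aligned}$$

Thus $\psi(w)\le-2(1-\delta)d^2(w,x^*)$ on $\Omega$.

**Step 2.** Fix $\varepsilon>0$ and put $\eta=(1-\delta)\varepsilon$. We claim that there is an integer $N$ such that, for all large $n$,

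$$s_n\ge\varepsilon\quad\Longrightarrow\quad s_{n+N}\le s_n-\eta\sum_{j=n}^{n+N-1}\alpha_j.\tag{3.9}$$

By Step 1, the compact set $\{x\in E:d^2(x,x^*)\ge\varepsilon,\ \psi(x)\ge-\eta\}$ misses $\Omega$. It therefore misses $\bigcap_{i\in F}\mathrm{Fix}(G_i)$ for some finite set $F$. Choose $N$ so that any $N$ consecutive steps use every index in $F$.

Suppose that (3.9) fails along a subsequence, on which we may assume that $x_n\to w$. Summing (3.7) shows that $\sum_{j=n}^{n+N-1}e_j^2\to0$ along it. By (3.8), $x_j\to w$ and $\beta_j\to\psi(w)$ throughout these blocks. Hence $w$ is fixed by every $G_i$ with $i\in F$. As $d^2(w,x^*)\ge\varepsilon$, it follows that $\psi(w)<-\eta$. Summing (3.7) again now gives (3.9) for large $n$ in the subsequence, a contradiction.

**Step 3.** By (3.9) and $\sum\alpha_n=\infty$, we have $s_{jN}<\varepsilon$ for infinitely many $j$. For large $n$, (3.7) also gives $s_{n+l}\le s_n+\varepsilon$ for $0\le l\le N$. Induction with (3.9) shows that $s_{jN}\le2\varepsilon$ for all large $j$. Therefore $\limsup s_n\le3\varepsilon$, which proves (i).

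(ii) Since $\lambda>\lambda_{\rm qne}$, Lemma 3.8 applies. Choose a closed ball $Q$ about $x$ which misses $K_0$ and which $W$ maps into the concentric ball of half the radius. By uniform continuity on compact sets, one full cycle of (3.6) still maps $Q$ into $Q$ when all $\alpha_n$ are small enough. So $x_{j(m+1)}\in Q$ for every $j$, while $Q\cap\Omega=\emptyset$. □

*Remark 3.10.* These results compare with earlier work as follows.

(i) Theorem 3.2 contains the reflection theorem of [11] for hyperbolic space as the case $a=b$. Theorem 3.7 shows that no Hadamard manifold of nonconstant curvature has all reflections nonexpansive.

(ii) Theorem 3.9 treats a more special scheme than [6, Theorem 3.4]. For this scheme, it needs neither (1.2), nor convergence of the fields $A_n$, nor the criterion $d(x_n,u_n)\to0$. On complex hyperbolic space of complex dimension at least $2$, it allows every constant $\lambda\in(0,2)$, although nonexpansivity can fail for every $\lambda>3/2$. It makes no assertion at $\lambda=\lambda_{\rm qne}$.

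(iii) Put $\zeta=bD\coth(bD)$. Applying the comparison inequality of Zhang and Sra [18] at $x$ guarantees a decrease of distance for $\lambda<2/\zeta$. Theorem 3.5 with $a=0$ gives the larger, optimal range $\lambda\le1+\zeta^{-1/2}$.

## 4. Applications

### 4.1. The relaxation method on Hadamard manifolds

Let $G_0,\dots,G_m$ be firmly nonexpansive self-mappings of $\mathcal M$, with common fixed-point set $\Omega\ne\emptyset$. They may be projections, or everywhere defined resolvents of inclusions and equilibrium problems. The cyclic relaxation method is

$$x_{n+1}=\exp_{x_n}(\lambda\exp_{x_n}^{-1}G_{n\bmod(m+1)}x_n).\tag{4.1}$$

**Theorem 4.1.** *Let $0\le a<b$, $0<D\le\infty$ and $0<\lambda<2$. The following are equivalent:*

(i) *$\lambda\le1+\Theta(D)$;*

(ii) *on every $(a,b)$-pinched Hadamard manifold, (4.1) converges to a point of $\Omega$ for every such family and every $x_0$ with $d_\Omega(x_0)\le D$;*

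(iii) *statement* (ii) *holds for families of projections onto geodesic segments.*

*In particular, for unrestricted starting points, the exact range within $(0,2)$ is $0<\lambda\le1+\sqrt{a/b}$.*

*Proof.* Assume (i). Since $\Theta$ is decreasing, we may replace $D=\infty$ by a positive finite $D\ge d_\Omega(x_0)$. Let $k=P_\Omega x_0$, and let $W$ be the continuous mapping given by one cycle. By Theorem 3.5, $d(x_n,k)$ is nonincreasing. A cluster point $w$ of $\{x_{j(m+1)}\}$ therefore satisfies $d(Ww,k)=d(w,k)\le D$.

The strict inequality in Theorem 3.5 shows successively that $G_0w=w,\dots,G_mw=w$. Thus $w\in\Omega$. Once $d(x_n,w)\le D$, these distances are nonincreasing too, so $x_n\to w$. This proves (ii), which implies (iii).

If (i) fails, choose a finite $D'\le D$ with $\lambda>1+\Theta(D')$. Proposition 3.6 and Lemma 3.8 give a periodic orbit through a point $x\notin\Omega$ with $d_\Omega(x)\le D'$. Hence (iii) fails. □

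### 4.2. The Douglas–Rachford method on rank-one symmetric spaces

Let $K_1,K_2$ be convex sets with $\Omega=K_1\cap K_2\ne\emptyset$. The method of averaged alternating reflections is

$$x_{n+1}=\tfrac12x_n\oplus\tfrac12Wx_n,\qquad W=P_{K_2,2}\circ P_{K_1,2}.\tag{4.2}$$

On the complex, quaternionic and octonionic hyperbolic spaces of nonconstant curvature, Theorem 3.7 shows that reflections need not be nonexpansive. The method nevertheless solves the feasibility problem.

**Theorem 4.2.** *Let $\mathcal M$ be a rank-one symmetric Hadamard manifold and let $\Omega\ne\emptyset$. For every $x_0$, the shadow sequence $\{P_{K_1}x_n\}$ of (4.2) converges to a point of $\Omega$.*

*Proof.* By Theorem 3.7, both reflections are quasi-nonexpansive. Hence (2.1) gives

$$d^2(x_{n+1},k)\le d^2(x_n,k)-\tfrac14d^2(x_n,Wx_n)\quad\forall k\in\Omega.$$

Thus $\{x_n\}$ is bounded, $d_\Omega(x_n)$ is nonincreasing, and $d(x_n,Wx_n)\to0$. As in the usual Fejér argument [4], inequality (2.4) yields

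$$d^2(P_\Omega x_l,P_\Omega x_n)\le d^2(x_l,P_\Omega x_n)-d_\Omega^2(x_l)\le d_\Omega^2(x_n)-d_\Omega^2(x_l)\quad(l>n).$$

So $P_\Omega x_n$ converges to some $z\in\Omega$.

Let $w$ be a cluster point of $\{x_n\}$, and put $w'=P_{K_1,2}w$. Since $Ww=w$, both $P_{K_1}w$ and $P_{K_2}w'$ are the midpoint of $[w,w']$. Hence $P_{K_1}w\in\Omega$, and therefore $P_{K_1}w=P_\Omega w=z$. As this holds for every cluster point of the bounded sequence $\{x_n\}$, we conclude that $P_{K_1}x_n\to z$. □
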